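# HOW MANY OBSERVATIONS DOES A STOCHASTIC PROGRAM WITH A NORMAL RIGHT-HAND SIDE NEED?

Claude

*Autonomous unpublished manuscript*

*Consider a two-stage convex program whose right-hand side is normal, with unknown mean and covariance. We seek a decision whose cost, averaged over the observations, is at most η above the optimum of the problem with all standard deviations multiplied by 1+ε. Suppose that there are n bounded first-stage variables, and that the cost is finite, locally Lipschitz and of quadratic growth. Then √n observations suffice, up to powers of 1/ε and of logarithms, and order √n are necessary in the worst case. For linear recourse with bounded variables and penalized shortages, a power of a logarithm and of 1/ε suffices. The linear result holds for any number of stages with independent right-hand sides, and it yields a complete policy. In both cases the size of the coefficients, the number of constraints and 1/η enter only through logarithms. The construction also gives upper and lower bounds on the optimum. The results count observations, not arithmetic operations.*

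THIS paper† concerns the two-stage problem

$$\min_{x\in K}E\gamma(b,x),\qquad \gamma(b,x)=\min_y\{\varphi(x)+\psi(y)\mid g(x)+h(y)\ge b\},\tag{1}$$

where $K\subset\mathbb R^n$ is compact and convex and $b$ is a random $m$-vector. The functions $\varphi,\psi$ are convex and the components of $g,h$ are concave. We assume that $\gamma$ is finite. It is then jointly convex in $(b,x)$, by Lemma 1 of MANGASARIAN AND ROSEN [12].

† A prime denotes the transpose, $\mathbf 1$ a vector of ones, $|\cdot|$ the Euclidean norm, and $\zeta$ a standard normal vector. We write $f_+$ and $f_-$ for positive and negative parts, and $E_w$ for expectation over $w$ alone. The letters $C,c$ denote absolute positive constants that may change from line to line. Throughout, $0<\varepsilon,\eta\le1\le M$.

Those authors, extending the linear results of MADANSKY [10], bounded the optimum of (1) by replacing $b$ with something simpler: its mean, one observation, or its largest value. They took the distribution as known. In their capital investment problem, however, there may be many correlated demands and only a few recorded values of them. We ask how much of the distribution is needed in order to bound the optimum and to choose $x$. We also ask whether the linear and nonlinear problems, which behave alike in [12], still do so.

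Let $b$ be normal with unknown mean $\mu$ and unknown, possibly singular, covariance $\Sigma$. Define

$$R(\lambda)=\min_{x\in K}E\gamma(\mu+\lambda\Sigma^{1/2}\zeta,x).$$

Thus $R(0)$ is the mean-value bound and $R(1)$ is the optimum. The function $R$ is convex and even, so it is nondecreasing for $\lambda\ge0$. Our standard of comparison is $R(1+\varepsilon)$, which does not refer to any norm or Lipschitz constant.

The construction has two steps. First let $A$ be a matrix whose $k\ge2$ columns are independent observations of $b$. For $\lambda\ge1$ let $w$ be uniform on the sphere $\{w\in\mathbb R^k\mid \mathbf 1'w=1,\ |w|=\lambda\}$. Then $Aw$ is normal with mean $\mu$ and covariance $\lambda^2\Sigma$. Let $x(A)$ be a measurable solution of

$$\min_{x\in K}E_w\gamma(Aw,x),\tag{2}$$

and let $V_k(\lambda)$ be the expected optimal value of (2). Interchanging minimum and expectation gives

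$$R(0)\le E\min_x\gamma(b,x)\le V_k(1),\qquad V_k(\lambda)\le R(\lambda).\tag{3}$$

Next let $B$ be a matrix of $N>k$ observations. Let $\mathcal O_N$ be the group of orthogonal matrices of order $N$ that fix $\mathbf 1$, and let $U$ be uniform on it. The columns of $BU$ are again independent observations of $b$. Writing $[\,\cdot\,]_k$ for the first $k$ columns, we take as our decision

$$\hat x=E_U\,x([BU]_k).\tag{4}$$

Neither step uses $\mu$ or $\Sigma$.

The main results reverse the last inequality of (3). Under the boundedness assumptions stated with the theorems, and with $L$ a logarithm of the size of the data and of the tolerances, they are as follows.

- For linear recourse, $R(1)\le E\gamma(b,\hat x)\le V_k(1+\varepsilon)+\eta$ with $N=O(L^9/\varepsilon^8)$. The same number of observations per stage gives a policy for the multistage problem with independent stages (Theorem 1).
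- For convex recourse, $E\gamma(b,\hat x)\le R((1+\varepsilon)^2)+\eta$ with $N=O(\sqrt n\,L^8/\varepsilon^8)$ (Theorem 2).
- No rule can lower the exponent of $n$ in the convex case, or remove the logarithm in the linear case (Theorem 3).

When $N\le m$ the sample covariance is singular, and yet the decision is nearly optimal.

Earlier bounds are of a different order. Estimating $\Sigma$ to relative accuracy $\varepsilon$ in all directions takes order $m/\varepsilon^2$ observations. The classical bounds for sample averages are linear in $n$ and polynomial in the ratio of cost variation to tolerance [16]. Stochastic approximation [13] and recent analyses of sample averages [9] remove the dimension, but they remain polynomial in such ratios. The closest work known to us is that of NEMIROVSKI AND SHAPIRO [14]. They enlarge the sampled disturbances and obtain logarithmic dependence on the reliability of a chance constraint, with a sample size that is still proportional to $n$. These results on optimization cover many distributions, whereas our proofs use normality in an essential way. Our powers of $L$ and $1/\varepsilon$ are large, so the theorems describe growth with dimension and are not recommendations of sample size.

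Several ingredients are known. The objective in (2) is the classical unbiased estimate of a normal expectation [4], and (3) is the usual sampling lower bound [11]. Formula (4) is a form of bagging [2, 7]. The use of hypercontractivity in Lemmas 1 and 2 follows the sampling theorem of KLARTAG AND REGEV [6]. Lemma 4 uses Gaussian interpolation, as in the comparison of maxima in [3].

The next section proves four lemmas on normal samples. The third section gives the two upper bounds, and the last gives the examples that limit them.

## SOME BASIC RESULTS

THE first two lemmas serve the linear problem. The $d$th *chaos* is the span of the Hermite polynomials of degree $d$ in a standard normal vector, and $f_d$ is the projection of $f$ on it. We use hypercontractivity in the following form [5, Chapter 5]: for $1<p\le2\le q$,

$$\|f_d\|_q\le(q-1)^{d/2}\|f_d\|_2,\qquad \|f_d\|_2\le(p-1)^{-d/2}\|f\|_p .$$

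**LEMMA 1.** *Let $\ell\ge2$, $D=\lceil\ell\rceil$ and $\sigma\le1/(30\ell)$. Let $\mathcal N$ be a linear map between the $L_2$ spaces of two standard normal vectors. Suppose that it fixes constants and maps the $d$th chaos into the $d$th chaos with norm at most $\sigma^{\min(d,D)}$. Then $E(\mathcal Nf)_-\le3e^{-\ell}\|f\|_2$ for every $f\ge0$.*

*Proof.* Let $\|f\|_2=1$, and put $a=Ef+e^{-\ell}$, $p=1+1/\ell$ and $q=\ell+1$. By Hölder's inequality,

$$\|f\|_p\le(Ef)^{1-2/(\ell+1)}\le e^2a .$$

Hence $f^{\rm low}=\mathcal N(f_1+\dots+f_D)$ satisfies

$$\|f^{\rm low}\|_q\le e^2a\sum_{d\ge1}(\sigma\ell)^d\le a/e .$$

Since $a\le2$, it follows that $E(|f^{\rm low}|-a)_+\le a^{1-q}E|f^{\rm low}|^q\le e^{-\ell}$. The remainder $f^{\rm high}=\mathcal Nf-Ef-f^{\rm low}$ has $L_2$ norm at most $\sigma^D\le e^{-\ell}$. The assertion now follows from

$$\mathcal Nf\ge-e^{-\ell}-(|f^{\rm low}|-a)_+-|f^{\rm high}| .\qquad\square$$

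We next define an operator that turns a solution of (2) into a decision rule for a new observation $b$. Fix $\lambda=1+\varepsilon$. Choose $a>1/k$ so that the $k$-vector

$$w_0=\Big(a,\frac{1-a}{k-1},\dots,\frac{1-a}{k-1}\Big)'$$

has length $\lambda$, and put $\kappa=1/(a-1/k)$. We have

$$(a-1/k)^2=(\lambda^2-1/k)(1-1/k)\ge\lambda^2(1-1/k)^2 .$$

So $0<\kappa\le1-\varepsilon/3$ when $k\ge4/\varepsilon$.

Let $Q$ be uniform on $\mathcal O_k$, independent of $U$ and $w$, and put $A_1=(b,[BU]_{k-1})Q$. For a function $f(A,w)$ define the following functions of $(B,b)$:

$$P_0f=E_{U,w}f([BU]_k,w),\qquad P_1f=E_{U,Q}f(A_1,Q'w_0),\qquad P_2f=E_{U,Q,w}f(A_1,w),$$

$$Pf=P_0f+\kappa(P_1f-P_2f).$$

In each of $P_0,P_1,P_2$, the pair of arguments has the same unconditional distribution as $(A,w)$. So each is a positive contraction in $L_2$ that preserves constants and expectations.

For a problem with $T$ stages we take independent pairs $(B^t,b^t)$, whose dimensions, means and covariances may differ. We then let $P$ act in turn on each group of arguments $(A^t,w^t)$.

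**LEMMA 2.** *The operator $P$ preserves constants and expectations, and it has the following properties.*

*(a) It maps $A^tw^t$ to $b^t$.*

*(b) If $f$ does not depend on $w^t$, then $P$ acts as $P_0$ in stage $t$, and $Pf$ does not depend on $b^t$.*

*(c) If $\ell\ge2$, $k\ge C\ell^5/\varepsilon^4$ and $N\ge Ck\ell^4/\varepsilon^4$, then $E(Pf)_-\le3e^{-\ell}\|f\|_2$ for every $f\ge0$.*

*Proof.* Consider one stage, and let $\bar b$ be the mean of the columns of $B$. The operators $P_0,P_1,P_2$ map $Aw$ to

$$\bar b,\qquad \bar b+a(b-\bar b),\qquad \bar b+(b-\bar b)/k,$$

respectively. This gives (a). If $f$ does not depend on $w$, then $P_1f=P_2f$, which gives (b).

For (c), write every observation as $\mu+\Sigma^{1/2}\zeta$. The operators $P_0$ and $P_2$ begin by averaging out $w$, so we may regard them as acting on functions of a standard normal $m$-by-$k$ matrix. Identify the $d$th chaos with the symmetric $d$-tensors over $\mathbb R^m\otimes\mathbb R^k$. Substituting $Z\Theta$ for the argument, where $Z$ is standard normal and $\Theta$ has orthonormal columns, acts on this chaos as $(I\otimes\Theta)^{\otimes d}$ [5, Chapter 4]. We suppress the factor $I$.

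Let $f$ lie in the $d$th chaos, $d\ge1$, with $\|f\|_2\le1$. Put $D=\lceil\ell\rceil$ and $d'=\min(d,D)$. Let $Y$ be the leading $k$-by-$k$ block of $U'\tilde U$, where $\tilde U$ is an independent copy of $U$. The matrix $U'\tilde U$ is the sum of $\mathbf 1\mathbf 1'/N$ and a uniform orthogonal map of $\mathbf 1^\perp$. Concentration on the sphere and a net in $\mathbb R^k$ [17] therefore give

$$(E\|Y\|^{j})^{1/j}\le C\sqrt{(k+D)/N}\qquad(1\le j\le D).$$

Since $\|Y\|\le1$, we have $\|P_0f\|_2^2=E\langle f,Y^{\otimes d}f\rangle\le E\|Y\|^{d'}$.

For $P_2$, averaging over $Q$ is an orthogonal projection, so we may suppose that $f$ is invariant under $\mathcal O_k$. Then

$$\|P_2f\|_2^2=E\langle f,(\Pi+Y_1)^{\otimes d}f\rangle .$$

Here $\Pi=e_1e_1'$ projects on the first coordinate, and $Y_1$ is the leading block of $Y$ of order $k-1$, placed in the remaining coordinates. Expand the first $d'$ factors. A term that contains $\Pi$ in $j$ of them is at most $\|Y\|^{d'-j}\|\Pi^{\otimes j}f\|_2^2$ in absolute value.

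Let $r,\tilde r$ be independent copies of $Qe_1$. We use invariance, and bound the operator norm of $E(rr')^{\otimes j}$ by its Frobenius norm:

$$\|\Pi^{\otimes j}f\|_2^2=\langle f,E(rr')^{\otimes j}f\rangle\le\big(E(r'\tilde r)^{2j}\big)^{1/2}\le\big(C\sqrt{D/k}\big)^j .$$

The last step holds because $r'\tilde r$ equals $1/k$ plus $1-1/k$ times the inner product of two independent uniform unit vectors in $\mathbb R^{k-1}$. Summing the terms, we find that $P_0$ and $P_2$ both have norm at most $\rho^{d'}$ on the $d$th chaos, where

$$\rho^2=C\big(\sqrt{D/k}+\sqrt{(k+D)/N}\big).$$

Now write $P=\kappa P_1+(1-\kappa)\mathcal N$, with $\mathcal N=(P_0-\kappa P_2)/(1-\kappa)$. The map $\mathcal N$ fixes constants, and its norm on the $d$th chaos is at most $\sigma^{d'}$, where $\sigma=6\rho/\varepsilon$. The hypotheses on $k$ and $N$ give $\sigma\le1/(30\ell)$. Any tensor product of such maps has the same property, because $\sum_t\min(d_t,D)\ge\min(\sum_td_t,D)$.

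With $T$ stages, $P$ is a convex combination of operators that apply $P_1$ in some stages and $\mathcal N$ in the others. For each of these, first apply the factors $P_1$ and average out the remaining $w^t$. The result is nonnegative, and its norm is at most $\|f\|_2$. Then fix the variables of the $P_1$ stages, apply Lemma 1 to the other stages, and integrate. Since the negative part is a convex function, (c) follows. $\square$

The other two lemmas serve the convex problem. In them, $\|\cdot\|$ is any norm on $\mathbb R^m$ with $E\|\zeta\|^2\le1$, and $\|\cdot\|_*$ is its dual. The dual unit ball lies in the Euclidean unit ball, so $\|y\|\le|y|$. Gaussian concentration then gives $Ee^{s\|\zeta\|}\le e^{s+s^2/2}$ for $s\ge0$.

We need two published inequalities. Let $S$ be the average of $\nu$ independent matrices $\zeta_i\zeta_i'$, and let $u\ge1$. The matrix deviation inequality [8; 17, Section 9.1], applied to the dual unit ball, states that with probability at least $1-2e^{-u^2}$,

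$$\big||S^{1/2}v|-|v|\big|\le Cu\|v\|_*/\sqrt\nu\qquad\text{for all }v.\tag{5}$$

PISIER's inequality [15, Theorem 2.5] states that if $p$ maps $\mathbb R^m$ to $\mathbb R^m$ and $Y=E[p(\zeta)\zeta']$, then

$$(E\|Y\zeta\|_*^2)^{1/2}\le C\log(m+1)\,(E\|p(\zeta)\|_*^2)^{1/2}.\tag{6}$$

The square root in Theorem 2 comes from the next lemma.

**LEMMA 3.** *Consider at most $e^H$ symmetric matrices $Y$, each with $E\|Y\zeta\|_*^2\le1$. Let $u\ge1$ and $\delta=u\sqrt{H+u^2}/\nu$. With probability at least $1-4e^{-u^2}$, all of them satisfy*

$$|\operatorname{tr}Y(S-I)|\le C(\sqrt\delta+\delta).$$

*Proof.* Let $J$ be an orthogonal matrix that commutes with $Y$ and has the signs of its eigenvalues. The absolute eigenvalues of $Y$ have sum $E(Y\zeta)'(J\zeta)\le1$.

Put $\tau=u/\sqrt{H+u^2}$ and split $Y$ spectrally as $Y_0+X_1^2-X_2^2$. Here $Y_0$ contains the eigenvalues in $[-\tau,\tau]$, and $X_1,X_2$ are positive semidefinite.

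We have $\|Y_0\|_{\rm op}\le\tau$ and $\operatorname{tr}Y_0^2\le\tau$. Bernstein's inequality for weighted sums of squares of normal variables gives

$$|\operatorname{tr}Y_0(S-I)|\le C\Big(\sqrt{\tau(H+u^2)/\nu}+\tau(H+u^2)/\nu\Big)=C(\sqrt\delta+\delta),$$

except with probability $2e^{-H-u^2}$. We sum this probability over the matrices $Y$.

For $X=X_1$ or $X_2$ we have $\operatorname{tr}X^2\le1$ and $X^2\preceq Y^2/\tau$. Increasing the covariance of a centered normal vector cannot decrease the mean of a convex function, so $E\|X\zeta\|_*^2\le1/\tau$. On the single event (5), take $v=X\zeta$ and apply Minkowski's inequality in $\zeta$:

$$\big|(\operatorname{tr}X^2S)^{1/2}-(\operatorname{tr}X^2)^{1/2}\big|\le Cu/\sqrt{\nu\tau}=C\sqrt\delta .$$

Hence $|\operatorname{tr}X^2(S-I)|\le C(\sqrt\delta+\delta)$ for all the matrices at once. $\square$

**LEMMA 4.** *Let $H\ge\ell\ge\max\{2,\log(m+1)\}$ and $\beta,\lambda\ge1$. Consider at most $e^H$ functions $G:\mathbb R^m\to[e^{-\ell},1]$, each satisfying*

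$$|\log G(y)-\log G(z)|\le\beta\|y-z\| .$$

*Let $Z$ be a standard normal $m$-by-$k$ matrix, with $k\ge C\sqrt H\,\ell^{5/2}\beta^4/\varepsilon^4$. With probability at least $1-5e^{-\ell}$, all the functions satisfy*

$$EG(\zeta)\le e^{\varepsilon}E_wG(Zw/\lambda).$$

*Proof.* We first remove the sample mean. Write

$$Zw/\lambda=\bar z+\sqrt{1-\sigma^2}\,Z_0\theta,\qquad \sigma^2=1/(k\lambda^2).$$

Here $\bar z$ is distributed as $\sigma\zeta$, the matrix $Z_0$ is standard normal with $k-1$ columns, and $\theta$ is a uniform unit vector in $\mathbb R^{k-1}$. Put $\tilde G(y)=G(\sqrt{1-\sigma^2}\,y)$.

By the bound on $k$, we have $Ee^{\beta\sigma\|\zeta\|}\le e^{\varepsilon/8}$. Also $\beta\|\bar z\|\le\varepsilon/8$, except with probability $e^{-\ell}$. It therefore suffices to prove that $E\tilde G(\zeta)\le e^{\varepsilon/2}E_\theta\tilde G(Z_0\theta)$.

Next we smooth. Put $\omega=\varepsilon/(12\beta)$ and $F(y)=E\tilde G(y+\omega\zeta)$. Then $e^{-\beta\omega}\le F/\tilde G\le e^{2\beta\omega}$. So it suffices to prove that

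$$EF(\zeta)\le e^{\varepsilon/4}E_\theta F(Z_0\theta).\tag{7}$$

Integration by parts gives $\nabla^2F(y)=\omega^{-1}E[\nabla\tilde G(y+\omega\zeta)\zeta']$. Moreover, almost surely,

$$\|\nabla\tilde G(y+\omega\zeta)\|_*\le\beta e^{\beta\omega(1+\|\zeta\|)}F(y).$$

By (6), the symmetric matrix $Y_F(y)=\nabla^2F(y)/F(y)$ satisfies

$$(E\|Y_F(y)\zeta\|_*^2)^{1/2}\le C\ell\beta^2/\varepsilon\qquad\text{for every }y.\tag{8}$$

Finally we interpolate. For fixed $Z_0$ and $0\le s\le1$, put

$$y_s=\sqrt s\,Z_0\theta+\sqrt{1-s}\,\zeta,\qquad \Phi(s)=E_{\theta,\zeta}F(y_s).$$

Let $\nu=k-2$. The divergence theorem on the sphere gives $\nu E\theta'v(\theta)=E\operatorname{tr}[(I-\theta\theta')Dv(\theta)]$ for every smooth vector field $v$. Apply it to $v=Z_0'\nabla F(y_s)$, and integrate by parts in $\zeta$. The result is

$$\Phi'(s)=\tfrac12E_{\theta,\zeta}\big[F(y_s)\operatorname{tr}Y_F(y_s)(S_\theta-I)\big],\qquad S_\theta=Z_0(I-\theta\theta')Z_0'/\nu .$$

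Given $\theta$, the matrix $S_\theta$ is distributed as $S$ and is independent of $y_s$. So Lemma 3 applies, conditionally on $\theta$ and $y_s$, to

$$X_s=\max_F|\operatorname{tr}Y_F(y_s)(S_\theta-I)| .$$

By (8) and the bound on $k$, the resulting estimate is at most $\varepsilon/4$ when $u^2=2\ell$. It grows by a factor of at most $j$ when $u^2$ is multiplied by $j\ge1$. Thus $\Pr(X_s>j\varepsilon/4)\le4e^{-2j\ell}$ for all real $j\ge1$, and $E(X_s-\varepsilon/4)_+\le\varepsilon e^{-2\ell}$.

By Markov's inequality, except with probability $4e^{-\ell}$ the matrix $Z_0$ satisfies

$$e^\ell\int_0^1E_{\theta,\zeta}(X_s-\varepsilon/4)_+\,ds\le\varepsilon/4 .$$

Since $e^{-\ell}\le F\le1$, we also have

$$\Phi'(s)/\Phi(s)\ge-\tfrac12\big[\varepsilon/4+e^\ell E_{\theta,\zeta}(X_s-\varepsilon/4)_+\big].$$

Integration over $s$ proves (7) for all the functions at once. $\square$

## LINEAR AND CONVEX RECOURSE

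WE treat first the partially linear problem, in which only the first stage may be nonlinear. We allow any number of later stages:

$$\min E\big[\varphi(x)+q'y+p'(b-g(x)-Wy)_+\big],\qquad x\in K,\quad 0\le y\le M\mathbf 1.\tag{9}$$

Here $b=(b^1,\dots,b^T)$ has $m$ components in all, and the $b^t$ are independent normal vectors. The vector $y=(y^1,\dots,y^T)$ has $n_2$ components, and $y^t$ may depend only on $b^1,\dots,b^t$. The vector $p\ge0$ prices shortages. The case $T=1$ is an instance of (1).

As before, $R(\lambda)$ is the optimum when the deviations of $b$ from its mean are multiplied by $\lambda$. The analogue of (2) replaces each $b^t$ by $A^tw^t$. In it, all the matrices $A^t$ are known at the outset, and the independent vectors $w^t$ are revealed stage by stage. Let $x(A),y(A,w)$ be a measurable solution, and let $V_k(\lambda)$ be its expected cost. We again have $V_k(\lambda)\le R(\lambda)$, since any policy for $R(\lambda)$ can be applied to the vectors $A^tw^t$.

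**THEOREM 1.** *In (9), let $\varphi$ be convex and the components of $g$ concave, all continuous on $K$. Let the entries of $q$, $p$, $W$, $g(x)$, $\mu$ and the standard deviations of the components of $b$ be bounded in absolute value by $M$. Put $L=\log(8(m+n_2)M/\eta)$, and suppose that*

$$k\ge CL^5/\varepsilon^4,\qquad N\ge CkL^4/\varepsilon^4 .$$

*From $N$ observations of each $b^t$, with $\lambda=1+\varepsilon$, form $\hat x=Px$ and let $\hat y$ be the projection of $Py$ on $[0,M]^{n_2}$. This is a feasible policy that does not use the unknown parameters. Its expected cost $\hat R$, averaged also over the observations, satisfies*

$$V_k(1)\le R(1)\le\hat R\le V_k(1+\varepsilon)+\eta\le R(1+\varepsilon)+\eta .$$

*Proof.* By Lemma 2(b), $\hat y^t$ depends only on the recorded observations and on $b^1,\dots,b^t$. On functions of $A$ alone, $P$ acts as the average $P_0$. So $\hat x\in K$, and $\hat x$ agrees with (4) when $T=1$. Thus the policy is feasible, and only the third inequality needs proof.

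Jensen's inequality gives $\varphi(\hat x)\le P\varphi(x)$ and $g(\hat x)\ge Pg(x)$. Let $z=(A^1w^1,\dots,A^Tw^T)$, and define the shortage and the surplus

$$v=(z-g(x)-Wy)_+,\qquad s=v-z+g(x)+Wy .$$

The components of $y$, $M\mathbf 1-y$, $v$ and $s$ are nonnegative, with $L_2$ norms at most $C(m+n_2)M^2$. Apply Lemma 2(c) with $\ell=CL$. The image under $P$ of each of these components has expected negative part at most

$$\delta=C(m+n_2)M^2e^{-\ell}.$$

In particular, $E|\hat y_j-Py_j|\le2\delta$ for each $j$.

By Lemma 2(a), $b-Pg(x)-WPy=Pv-Ps$. Therefore, component by component,

$$(b-g(\hat x)-W\hat y)_+\le Pv+(Pv)_-+(Ps)_-+|W(Py-\hat y)| .$$

Since $P$ preserves expectations,

$$\hat R\le E[\varphi(x)+q'y+p'v]+C(m+n_2)^2M^2\delta .$$

The first term is $V_k(1+\varepsilon)$. The second is at most $\eta$ when $\ell/L$ is a sufficiently large constant. $\square$

The number of observations in Theorem 1 does not depend on the first-stage dimension. It depends on the horizon only through the total size $m+n_2$.

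We now return to the nonlinear problem (1). The next theorem uses only the joint convexity of $\gamma$ and not its particular form.

**THEOREM 2.** *Let $\gamma$ be jointly convex on $\mathbb R^m\times K$. Suppose that $|\mu|\le M$, $\Sigma\preceq M^2I$, $|x|\le M$ on $K$, and*

$$|\gamma(b,x)|\le M(1+|b|^2),\qquad |\gamma(b,x)-\gamma(b,\tilde x)|\le M(1+|b|^2)\,|x-\tilde x| .$$

*Put $L=\log(8mM/(\varepsilon\eta))$ and $\lambda=1+\varepsilon$, and suppose that*

$$k\ge C\sqrt n\,L^7/\varepsilon^8,\qquad N\ge CkL .$$

*Then the decision (4), with expectation taken also over the observations, satisfies*

$$V_k(1)\le R(1)\le E\gamma(b,\hat x)\le V_k(\lambda)+\varepsilon[V_k(\lambda)-R(0)]+\eta\le R(\lambda^2)+\eta .$$

*Proof.* The first two inequalities are clear. The last follows from (3) and the convexity of $R$. For the third, we show that mixing $x(A)$ with any fixed decision removes a fixed fraction of that decision's excess cost.

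*Normalization.* Let $\pi$ be a subgradient at zero of the convex function $\xi\mapsto\min_x\gamma(\mu+\Sigma^{1/2}\xi,x)$. Put

$$f(x,\xi)=\gamma(\mu+\Sigma^{1/2}\xi,x)-R(0)-\pi'\xi,\qquad \Delta(x)=Ef(x,\zeta).$$

Then $f$ is nonnegative and jointly convex, and $\Delta(x)=E\gamma(b,x)-R(0)$. With $M_1=CM^3$, both $f(x,\xi)$ and its Lipschitz constant in $x$ are at most $M_1(1+|\xi|^2)$. Writing $A=\mu\mathbf 1'+\Sigma^{1/2}Z$, we have

$$Ef(x(A),Zw)=V_k(\lambda)-R(0)=:\Delta_k .$$

Let $\eta_0=c\eta$, $r^2=C(m+L)$ and $\bar G=\eta_0+M_1(1+4r^2)$. Choose the constant in $r$ so that

$$M_1E[(1+|\zeta|^2)1_{|\zeta|>r}]\le\eta_0,\qquad \bar G\Pr(|\zeta|>r)\le\eta_0 .$$

Then choose $\ell=CL$ so that $\bar Ge^{-\ell}\le\eta_0$.

*A norm supplied by a fixed decision.* Fix $x_0\in K$. By Markov's inequality, the symmetric convex body

$$\mathcal C=\{\xi\mid f(x_0,\xi)+f(x_0,-\xi)+\eta_0|\xi|^2/m\le8\Delta(x_0)+4\eta_0\}$$

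contains $\zeta$ with probability at least $3/4$. By BORELL's lemma [1], the gauge of such a body has $L_2$ norm at most an absolute constant $C_0\ge1$. Let $\|\cdot\|$ be this gauge divided by $C_0$. Convexity and the inequality $f(x_0,0)\le\Delta(x_0)$ give

$$f(x_0,\xi)\le\tfrac{39}{32}\Delta(x_0)+\eta_0\qquad\text{for }\xi\in\mathcal C/32 .\tag{10}$$

Put $\alpha=1-1/\lambda$ and $\beta=32C_0\ell/\alpha$. For $x\in K$ define

$$G_x(y)=\min\Big\{\bar G,\ \min_{|z|\le r}\,[\eta_0+f(x,\lambda z)]\,e^{\beta\|y-z\|}\Big\}.$$

Then $\eta_0\le G_x\le\bar G$, and $\log G_x$ is $\beta$-Lipschitz for $\|\cdot\|$. For $|y|\le r$ we have

$$G_x(y)\le\eta_0+f(x,\lambda y)\le\bar G .\tag{11}$$

For such $y$, a minimizing $z$ satisfies $f(x,\lambda z)\le G_x(y)$ and $\beta\|y-z\|\le\ell$. The latter inequality means that $(y-z)/\alpha\in\mathcal C/32$. Now

$$y=(1-\alpha)\lambda z+\alpha\,\frac{y-z}{\alpha}.$$

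Joint convexity and (10) therefore bound $f((1-\alpha)x+\alpha x_0,y)$ for $|y|\le r$. Integrating, and using the choice of $r$ outside this ball, we obtain

$$\Delta((1-\alpha)x+\alpha x_0)\le(1-\alpha)EG_x(\zeta)+\tfrac{39}{32}\alpha\Delta(x_0)+2\eta_0 .\tag{12}$$

*Uniform comparison.* Take a net in $K$ of mesh $\varepsilon\eta_0/(16\bar G)$. It needs at most $e^H$ points, with $H=CnL$. Every $\log G_x$ is uniformly within $\varepsilon/16$ of the function belonging to some point of the net.

Apply Lemma 4, with $\varepsilon/16$ in place of $\varepsilon$, to the functions $G_x/\bar G$ of the net. Its hypothesis holds because $\beta\le CL/\varepsilon$ and $k\ge C\sqrt nL^7/\varepsilon^8$. Except with probability $5e^{-\ell}$,

$$EG_x(\zeta)\le(1+\varepsilon/4)E_wG_x(Zw/\lambda)\qquad\text{for all }x\in K .$$

We may therefore put $x=x(A)$. Use (11) when $|Zw/\lambda|\le r$, and use $G_x\le\bar G$ otherwise and on the exceptional event. Since $Zw/\lambda$ is standard normal, (12) gives

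$$E\Delta((1-\alpha)x(A)+\alpha x_0)\le(1-\alpha)(1+\varepsilon/4)\Delta_k+\tfrac{39}{32}\alpha\Delta(x_0)+C\eta_0 .\tag{13}$$

*Iteration.* Take disjoint blocks $A_0,\dots,A_J$ of $k$ columns of $B$. Define

$$x_0=x(A_0),\qquad x_j=(1-\alpha)x(A_j)+\alpha x_{j-1}.$$

Since $A_j$ is independent of $x_{j-1}$, inequality (13) applies at each step. We have $39\alpha/32<2/3$ and $\Delta(x_0)\le M_1(1+m)$. Also $1-39\alpha/32=(1-\alpha)(1-7\varepsilon/32)$. Hence $J=CL$ steps give

$$E\Delta(x_J)\le\frac{1+\varepsilon/4}{1-7\varepsilon/32}\,\Delta_k+C\eta_0\le(1+\varepsilon)\Delta_k+\eta .$$

Finally, regard $x_J$ as a function of $B$. It is a fixed convex combination of the vectors $x(A_j)$, and $\mathcal O_N$ contains the permutation matrices. So $E_Ux_J(BU)=\hat x$. Since $BU$ is distributed as $B$, Jensen's inequality gives $E\Delta(\hat x)\le E\Delta(x_J)$. This is the third inequality. $\square$

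The dimension $n$ entered only through the size of the net. In problem (1) we have $\gamma(b,x)=\varphi(x)+\chi(b-g(x))$, where $\chi$ is the convex second-stage cost. Suppose that $|\varphi|$ and $|g|$ are at most $M$ on $K$, and that $|\chi(z)|\le M(1+|z|^2)$. Then a net on the values $(\varphi(x),g(x))$ serves equally well, and $n$ may be replaced by $m+1$. The square root of the number of constraints therefore also suffices.

## EXAMPLES

TWO examples show that the difference between the linear and nonlinear problems is real. The first is a design problem, in which a stiffness matrix is bought before a random load is known. The second is an inventory problem with one product.

**THEOREM 3.** *The following bounds hold for every rule, randomized or not, that uses $N\ge1$ observations, even if it is known that $\mu=0$ and $\Sigma\preceq I$.*

*(a) For each $m\ge2$ there is a cost function satisfying the hypotheses of Theorem 2, with $n=m(m+1)/2$ and $M=m^2$, that has the following property. If $\lambda\ge1$ and the expected cost of the rule is at most $R(\lambda)+1$ for every $\Sigma$, then*

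$$N\ge\frac{m}{1+4\lambda^2}\ge\frac{\sqrt n}{1+4\lambda^2}.$$

*(b) For all large $M$ there is a one-variable problem of the form (9) that has the following property. If the expected cost of the rule is at most $R(2)+1/4$ for every $\Sigma$, then $N\ge c\log M/\log\log M$.*

*Proof.* (a) Let $K$ be the set of symmetric matrices $X$ with $I/m\preceq X\preceq mI$, under the Frobenius norm. Let

$$\gamma(b,X)=\operatorname{tr}X+b'X^{-1}b .$$

This function is jointly convex and satisfies the bounds of Theorem 2 with $M=m^2$. We may suppose that $2N\le m$ and $\lambda\le m$, since otherwise the conclusion is immediate.

Let $\Sigma$ be a uniformly random orthogonal projection of rank $2N$. The choice $X=\lambda\Sigma+(I-\Sigma)/m$ shows that

$$R(\lambda)\le4\lambda N+1 .$$

Almost surely the observations span an $N$-dimensional subspace of the range of $\Sigma$. Let $\Pi$ project on this subspace. By invariance under the orthogonal maps that fix it pointwise, the conditional mean of $\Sigma$ given the observations is

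$$\bar\Sigma=\Pi+\frac N{m-N}(I-\Pi).$$

Every positive definite $X$ satisfies

$$\operatorname{tr}X+\operatorname{tr}\bar\Sigma X^{-1}\ge2\operatorname{tr}\bar\Sigma^{1/2}=2N+2\sqrt{N(m-N)} .\tag{14}$$

The assumed guarantee, averaged over $\Sigma$, therefore gives $2N+2\sqrt{N(m-N)}\le4\lambda N+2$. Hence $m\le(1+4\lambda^2)N$.

(b) Let $\gamma(b,x)=x+M(b-x)_+$ on $K=[0,M]$, and put $t=\sqrt{2\log M}$. If $b$ has standard deviation $\sigma\le1$, the choice $x=2\sigma t$ shows that $R(2)\le2\sigma(t+1)$.

For $\sigma=\delta:=1/(8t+8)$, the expected cost of the rule is thus at most $1/2$. So the rule chooses $x\le1$ with probability at least $1/2$. The density of the sample for $\sigma=1$ is everywhere at least $\delta^N$ times its density for $\sigma=\delta$. Hence, for $\sigma=1$, the expected cost is at least

$$\tfrac12\delta^NM\,E(\zeta-1)_+\ge\delta^NM/25 .$$

This must not exceed $2t+3$, and (b) follows. $\square$

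For a numerical instance of (a), take $m=10{,}000$ and $N=100$. The optimum is at most $401$, while (14) shows that every rule has expected cost above $2189$ for some covariance. By contrast, Theorem 1 shows that with linear recourse the number of observations needed grows only as a power of the logarithm of the problem's size and coefficients.
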